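\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{algpseudocode,algorithm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\tp}{\intercal}
\newcommand{\mcs}{\mathcal{S}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\mbe}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Single-Potential Regret Analysis for Budget-Constrained Dynamic Colonel Blotto Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the regret guarantee of Leon and Etesami for the dynamic Colonel Blotto game. In that game, a learner spreads $B$ troops over $T$ rounds and $n$ battlefields, faces a stochastic adversary, and sees only its total reward in each round. The original proof bounds the regrets of a primal and a dual algorithm separately and joins them through a general theorem on bandits with knapsacks. We instead track one potential function. Its value at the end of the game pays for the rounds lost by stopping early, and one application of Markov's inequality turns a bound on its drift into the regret bound. The algorithm, its parameters, and the bound are unchanged, and no regret theorem, duality theorem, or union bound is used. We also prove the stated running time.
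\end{abstract}

\noindent\textbf{Keywords:} Colonel Blotto game $\cdot$ bandits with knapsacks $\cdot$ combinatorial bandits $\cdot$ potential function $\cdot$ regret minimization

\section{Introduction}\label{sec:intro}

The Colonel Blotto game (CBG), which goes back to Borel \cite{borel}, models a contest fought on several fronts at once. Two players divide their troops among weighted battlefields, and each battlefield goes to the player who sends more troops to it.

As an example, think of a firm that must stretch a yearly advertising budget over weekly campaigns in several markets. The firm sees its total sales but not what its rival spends. It has to discover which markets are worth contesting, and each experiment uses money that it will miss later. Leon and Etesami \cite{leon} formalized this situation as a \emph{budget-constrained dynamic CBG} and proposed the algorithm \texttt{LagrangeBwK-Edge} for it. Their main theorem says that this algorithm runs in polynomial time and has sublinear regret with high probability. In this paper, we derive that theorem directly from the update rules.

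\subsection{Related Work}

The problem combines \emph{combinatorial bandits} with \emph{bandits with knapsacks} (BwK). On the combinatorial side, \cite{dani,comband} analyze exponential weights with a least-squares estimator, and \cite{vu} implements the method for the CBG under the name \textsc{Edge}. High-probability bounds appear in \cite{bartlett} for a modified estimator and in \cite{braun} for the unmodified one. More recently, \cite{maiti} obtains a high-probability bound of order $\sqrt T$ for the CBG without a total budget, using a different algorithm. On the knapsack side, \cite{bwk} introduces the model, and \cite{immorlica} gives the reduction \texttt{LagrangeBwK}, in which a primal and a dual learner play a zero-sum game. Related primal-dual analyses are found in \cite{agrawal,castiglioni,slivkins}.

The closest work is the proof in \cite{leon}. It first bounds the realized regret of \textsc{Edge} by combining an inequality from \cite{comband} with three concentration estimates. Two of these come from \cite{bartlett}, and the third takes a union bound over all allocations. It then invokes a high-probability bound for Hedge \cite{hedge} and the regret theorem of \cite{immorlica}, which rests on the equilibrium of the Lagrangian game. Individual steps can be replaced by arguments from \cite{braun} or \cite{castiglioni}, but one still needs a primal regret bound, a dual regret bound, and a reduction. We know of no earlier proof of the theorem that avoids this division.

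Our argument is of the \emph{drift-plus-penalty} type \cite{neely}, and its ingredients are known. Mirror descent is analyzed together with a virtual queue in \cite{wei}. Smooth functions of the accumulated constraint violation serve as potentials in \cite{sinha,sarkar}. Measuring the progress of exponential weights by relative entropy is classical \cite{freund99}. The rounds lost by stopping early are charged to the dual learner in \cite{agrawal,castiglioni}. The moment estimates in Lemma \ref{lem:moments} are those of \cite{dani,comband}, and our last step is the exponential-moment calculation that underlies Freedman's inequality \cite{freedman}. We prove each of these facts in the form in which we need it.

\subsection{Contributions and Organization}

We reprove \cite[Theorem 2]{leon} for the same algorithm and the same parameters. The simplification comes from adding the primal and dual potentials \emph{before} making any probabilistic estimate. The regret is then bounded, on every sample path, by a deterministic term plus one stopped sum. The learner's Lagrangian penalty cancels, up to the exploration rate, in the conditional mean of each summand. Hence, only one sum has to be shown to concentrate, and we never bound the regret of either subroutine. Since the benchmark is one deterministic mixed strategy, no estimate has to hold for all allocations simultaneously.

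Section \ref{sec:model} describes the game, and Section \ref{sec:prelim} describes the algorithm. Section \ref{sec:main} introduces the potential and states the results, and Section \ref{sec:conclusion} concludes. The complete proofs are in Appendices \ref{ap:general} and \ref{ap:main}.

\medskip\noindent
{\bf Notation:} Vectors are set in bold, $[k]=\{1,\dots,k\}$, and $\ind\{\cdot\}$ is an indicator. For functions $y,f$ on the action set, $\ip{y}{f}=\sum_{\bu}y(\bu)f(\bu)$. We write $\mbe_t$ for expectation given the first $t-1$ rounds. The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the constant $c$ of Assumption \ref{as:c}.

\section{Problem Formulation}\label{sec:model}

We use the model of \cite{leon}. There are $T\ge2$ rounds and $n$ battlefields, whose weights $b_i>0$ sum to one. The learner owns $B$ troops for the whole game.

\begin{assumption}\label{as:c}
The learner uses at most $m=cB/T$ troops in a round, where $c>0$ is a constant and $m$ is a positive integer.
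\end{assumption}

An action is thus a vector $\bu$ of $n$ nonnegative integers with consumption $w(\bu)=\sum_iu_i\le m$. Let $\mcs$ be the set of actions and $S=|\mcs|$. Each of the $m$ troops is either sent to a battlefield or held back, so $2\le S\le(n+1)^m$.

In round $t$, the adversary independently draws an allocation $\bm v_t$ from a fixed unknown distribution. Action $\bu$ earns
\begin{equation*}
r_t(\bu)=\sum_{i=1}^n b_i\Big(\ind\{u_i>v_{t,i}\}+\tfrac12\ind\{u_i=v_{t,i}\}\Big)\in[0,1],
\end{equation*}
and we let $r(\bu)=\mbe\, r_t(\bu)$. The learner selects $\bu_t$ without seeing $\bm v_t$ and observes only $r_t(\bu_t)$. The game stops at the first round $\tau$ for which $\sum_{t\le\tau}w(\bu_t)>B$, and that round earns nothing. If there is no such round, then $\tau=T+1$.

We measure consumption against the average budget per round by setting
\begin{equation*}
h(\bu)=\frac TB\,w(\bu)-1\in[-1,c-1].
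\end{equation*}
A distribution $y$ on $\mcs$ respects the budget in expectation exactly when $\ip{y}{h}\le0$. Fix a distribution $y^*$ that maximizes $\ip{y}{r}$ under this constraint. The \emph{realized regret} is
\begin{equation*}
R(T)=T\ip{y^*}{r}-\sum_{t<\tau}r_t(\bu_t).
\end{equation*}
Note that $R(T)\le T$ always.

\section{Preliminaries}\label{sec:prelim}

This section recalls the algorithm of \cite{leon} and the graph on which it operates.

\subsection{Path Planning Graph}

The graph $H_{m,n}$ has a source $s=(0,0)$, inner nodes $(i,j)$ for $i\in[n]$ and $0\le j\le m$, and a destination $d$. Whenever $j'\ge j$, an edge from node $(i-1,j)$ to node $(i,j')$ stands for sending $j'-j$ troops to battlefield $i$. An \emph{auxiliary edge} joins each node $(n,j)$ to $d$. The number of edges is
\begin{equation}\label{eq:E}
E=\tfrac12(m+1)\big[(m+2)(n-1)+4\big]=O(nm^2).
\end{equation}
Actions correspond to $s,d$-paths. From now on, we identify an action with the incidence vector $\bu\in\{0,1\}^E$ of its path, so that $\|\bu\|^2=n+1$. Let $W$ be the linear span of these vectors.

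The \emph{co-occurrence matrix} of a distribution $\nu$ on $\mcs$ is $M(\nu)=\sum_{\bu}\nu(\bu)\bu\bu^\tp$. The algorithm takes as input an exploration distribution $\mu$ whose support spans $W$, as \textsc{Edge} requires \cite[Section II]{vu}. Let $\lambda^*$ be the smallest nonzero eigenvalue of $M(\mu)$, and put
\begin{equation*}
K=n/\lambda^*.
\end{equation*}
We say that $\nu$ is \emph{given by edge weights} $\omega_e>0$ if $\nu(\bu)$ is proportional to $\prod_{e\in\bu}\omega_e$. For the running time only, we take $\mu$ to be of this form. This is the hypothesis of \cite[Proposition 4.1]{vu}, from which \cite{leon} takes its running time.

\subsection{Algorithm \texttt{LagrangeBwK-Edge}}

Algorithm \ref{alg:main} runs \textsc{Edge} on the paths and Hedge, with parameter $\beta=\exp(-\varepsilon)$, on two resources called troop and time.

\begin{algorithm}[ht]
\caption{\texttt{LagrangeBwK-Edge} \cite{leon}}\label{alg:main}
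\textbf{Input:} $B$, $T$, $m$, $n$, $\mu$, $\gamma\in(0,1]$, $\eta>0$, $\varepsilon>0$.
\begin{algorithmic}[1]
\State Set $\omega^1_e=1$ for every edge $e$.
\For{$t=1,\dots,T$}
\State Let $q_t$ be given by the edge weights $\omega^t_e$. Draw $\bu_t$ from $p_t=(1-\gamma)q_t+\gamma\mu$.
\State Stop if $w(\bu_t)$ exceeds the remaining budget.\label{line:stop}
\State Play $\bu_t$. Set $\mcl_t^{\mathrm{time}}=r_t(\bu_t)$ and $\mcl_t^{\mathrm{troop}}=r_t(\bu_t)-h(\bu_t)$.
\State Draw $i\in\{\mathrm{troop},\mathrm{time}\}$ with probability proportional to $\exp(-\varepsilon\sum_{k<t}\mcl_k^i)$. Set $\mcl_t=\mcl_t^i$.
\State Let $C_t=M(p_t)$. Find a solution $\bz_t$ of $C_t\bz_t=\bu_t$ that vanishes on the auxiliary edges.\label{line:solve}
\State Set $\omega_e^{t+1}=\omega_e^t\exp(\eta\mcl_tz_{t,e})$ for every edge $e$.
\EndFor
\end{algorithmic}
\end{algorithm}

Line \ref{line:solve} needs a comment. The vector $\bz_t$ is written as $C_t^{-1}\bu_t$ in \cite{leon}, but $C_t$ is singular, with kernel $W^\perp$. We use $C_t^{-1}$ for the inverse on $W$. Every solution $\bz$ of $C_t\bz=\bu_t$ has the same path sums $\bz^\tp\bu=\bu^\tp C_t^{-1}\bu_t$. To obtain a solution that vanishes on the auxiliary edges, add the entry of each such edge to all edges entering its tail, and then set that entry to zero. This preserves all path sums, and therefore it preserves $C_t\bz$. With this choice, the auxiliary weights stay at $1$ and the estimates are unbiased, both as stipulated in \cite{leon}.\footnote{The same play results from using the pseudoinverse and updating every edge. It also results from deleting the auxiliary coordinates of all paths. In the latter case $\|\bu\|^2=n$ and $\dim W$ is unchanged, so our regret bounds also hold with $\lambda^*$ taken from the smaller matrix. By contrast, applying the pseudoinverse and then discarding the auxiliary entries would bias the estimates: for $n=1$, it would halve them.}

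\section{Main Results}\label{sec:main}

In this section, we first introduce the potential. We then state the regret bound that it gives for any exploration rate, and finally specialize to the parameters of \cite{leon}.

\subsection{A Potential for the Dynamic CBG}

The state of Algorithm \ref{alg:main} consists of the distribution $q_t$ and one number, the overspending $Q_t=\sum_{k<t}h(\bu_k)$. Indeed, $q_1$ is uniform and
\begin{equation}\label{eq:update}
q_{t+1}(\bu)=\frac{q_t(\bu)\exp(\eta\hat f_t(\bu))}{\ip{q_t}{\exp(\eta\hat f_t)}},
\qquad\text{where}\quad \hat f_t(\bu)=\mcl_t\,\bu^\tp C_t^{-1}\bu_t,
\end{equation}
while Hedge selects troop with probability
\begin{equation*}
\theta_t=\frac{\exp(\varepsilon Q_t)}{1+\exp(\varepsilon Q_t)}=\phi'(Q_t),
\qquad\text{where}\quad \phi(x)=\frac1\varepsilon\ln\big(1+\exp(\varepsilon x)\big).
\end{equation*}
Note that $\phi(x)\ge\max\{0,x\}$ and $0\le\phi''\le\varepsilon/4$. Our potential is
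\begin{equation}\label{eq:V}
V_t=\frac1\eta\ip{y^*}{\ln(1/q_t)}+\phi(Q_t).
\end{equation}
It satisfies
\begin{equation}\label{eq:Vbounds}
V_1=\frac{\ln S}{\eta}+\frac{\ln2}{\varepsilon}
\qquad\text{and}\qquad
V_t\ge\max\{0,Q_t\}.
\end{equation}
The second property takes care of the budget: when the troops run out, the overspending exceeds the number of rounds that remain.

\subsection{High-Probability Regret Bound}

In each round, the regret plus the increase of $V_t$ has conditional mean at most $O(\gamma+\varepsilon)$. This leads to the following theorem, which is proved in Appendix \ref{ap:general}.

\begin{theorem}\label{thm:general}
Let $\gamma\in(0,1]$, $\eta=\frac{\gamma}{(1+c)K}$, $\varepsilon>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm \ref{alg:main} satisfies
\begin{equation}\label{eq:general}
R(T)=O\left(\gamma T+\frac{K\ln S}{\gamma}+\sqrt{\frac{KT\ln(1/\delta)}{\gamma}}+\varepsilon T+\frac1\varepsilon\right).
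\end{equation}
\end{theorem}

\subsection{The Theorem of Leon and Etesami}

In \cite{leon}, Hedge is tuned to have regret $O(\sqrt{T\ln(T/\delta)})$. Accordingly, we allow any $\varepsilon$ with $\varepsilon T+1/\varepsilon=O(\sqrt{T\ln(T/\delta)})$, for example $\varepsilon=T^{-1/2}$. Substitution into Theorem \ref{thm:general} gives the regret bound below. The substitution and the operation count are carried out in Appendix \ref{ap:main}.

\begin{theorem}[{\cite[Theorem 2]{leon}}]\label{thm:main}
Let $\delta\in(0,1)$, let $\varepsilon$ be as above, and let
\begin{equation*}
\gamma=\frac{n}{\lambda^*}\sqrt{\frac{\ln S}{\left(\frac{n}{E\lambda^*}+1\right)ET^{2/3}}},
\qquad
\eta=\frac{\gamma\lambda^*}{(1+c)n}.
\end{equation*}
With probability at least $1-\delta$, Algorithm \ref{alg:main} satisfies
\begin{equation*}
R(T)=O\left(T^{1/6}\sqrt{\frac{nB}{\lambda^*}\ln(T/\delta)}\right).
\end{equation*}
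The algorithm can be executed in time $O(n^2m^4T)$.
\end{theorem}

The probability $1-\delta$ covers the probability $1-O(\delta T)$ stated in \cite{leon}. In the running time, each exact arithmetic operation, exponential, and random draw has unit cost.

\section{Conclusion}\label{sec:conclusion}

We have obtained the guarantee for \texttt{LagrangeBwK-Edge} from the drift of a single potential. Its first term accounts for learning where to send the troops, and its second term accounts for pacing the budget, including the cost of running out. It would be interesting to see whether the same potential, combined with an optimistic estimator as in \cite{bartlett}, gives an equally short proof of a high-probability bound of order $\sqrt T$ for an efficient algorithm.

\newpage
\begin{appendices}

\section{Proof of Theorem \ref{thm:general}}\label{ap:general}

We begin with one fact about the graph and one about the estimator.

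\begin{lemma}\label{lem:graph}
We have $n\le E\le6K$.
\end{lemma}

\begin{proof}
The space $W$ contains every vector that conserves flow at the $n(m+1)$ inner nodes. Indeed, adding a large multiple of the sum of all paths makes such a vector nonnegative, and a nonnegative flow in an acyclic graph decomposes into paths. By \eqref{eq:E}, $E\ge\frac32n(m+1)$. Hence $E\ge n$ and $\dim W\ge E-n(m+1)\ge E/3$. Since $M(\mu)$ has rank $\dim W$, we get $\lambda^*E/3\le\tr M(\mu)=n+1\le2n$.
\end{proof}

In particular, $\eta\le\eta E\le6\gamma$. Since $R(T)\le T$, we may assume that $\gamma\le1/2$. For the analysis, we ignore line \ref{line:stop} and let the algorithm run for all $T$ rounds. This changes neither $\tau$ nor $R(T)$.

\begin{lemma}\label{lem:moments}
Let $f_t=r-\theta_th$. For every $t\in[T]$ and $\bu\in\mcs$,
\begin{equation*}
\mbe_t\hat f_t(\bu)=f_t(\bu),\qquad
|\hat f_t(\bu)|=O(1/\eta),\qquad
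\mbe_t\hat f_t(\bu)^2=O(1/\eta),\qquad
\mbe_t\ip{q_t}{\hat f_t^2}=O(E).
\end{equation*}
\end{lemma}

\begin{proof}
Reward and consumption are additive over battlefields, and a constant can be placed on the edges leaving $s$. Thus $f_t(\bu)=\bu^\tp\bm l$ for some vector $\bm l$, which we may project onto $W$. Given the past, the action, the adversary's allocation, and the resource are independent. Therefore, $\mbe_t[\mcl_t\mid\bu_t]=f_t(\bu_t)=\bu_t^\tp\bm l$, and $\mbe_t\hat f_t(\bu)=\bu^\tp C_t^{-1}C_t\bm l=f_t(\bu)$.

On $W$ we have $C_t\succeq\gamma M(\mu)\succeq\gamma\lambda^*I$. Hence, any two paths satisfy $|\bu^\tp C_t^{-1}\bu'|\le(n+1)/(\gamma\lambda^*)\le2/\eta$. As $\mcl_t=O(1)$, this gives the second claim, and also
\begin{equation*}
\mbe_t\hat f_t(\bu)^2=O(\bu^\tp C_t^{-1}C_tC_t^{-1}\bu)=O(\bu^\tp C_t^{-1}\bu)=O(1/\eta).
\end{equation*}
The last claim follows because $q_t\le2p_t$ and $\sum_{\bu}p_t(\bu)\,\bu^\tp C_t^{-1}\bu=\tr(C_t^{-1}C_t)=\dim W\le E$.
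\end{proof}

We now prove the theorem in three steps.

\medskip\noindent
\emph{Step 1: reduction to one sum.}
Put $g_t=(\exp(\eta\hat f_t)-1)/\eta$ and
\begin{equation*}
X_t=\ip{y^*}{r}-r_t(\bu_t)+\ip{q_t}{g_t}-\ip{y^*}{\hat f_t}+\theta_th(\bu_t).
\end{equation*}
By \eqref{eq:update}, the first term of the potential \eqref{eq:V} changes in round $t$ by
\begin{equation*}
\frac1\eta\ln\big(1+\eta\ip{q_t}{g_t}\big)-\ip{y^*}{\hat f_t}\le\ip{q_t}{g_t}-\ip{y^*}{\hat f_t}.
\end{equation*}
By Taylor's theorem, the second term changes by $\theta_th(\bu_t)+O(\varepsilon)$. Therefore,
\begin{equation}\label{eq:step}
\ip{y^*}{r}-r_t(\bu_t)\le X_t+V_t-V_{t+1}+O(\varepsilon).
\end{equation}
Let $\sigma=\min\{\tau,T\}$. If $\sigma<T$, then the first $\sigma$ actions consume more than $B$ troops, that is, $Q_{\sigma+1}>T-\sigma$. So \eqref{eq:Vbounds} gives $V_{\sigma+1}\ge T-\sigma$, whether or not $\sigma<T$. Rewards lie in $[0,1]$, and summing \eqref{eq:step} yields
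\begin{equation}\label{eq:path}
R(T)\le1+(T-\sigma)+\sum_{t\le\sigma}\big(\ip{y^*}{r}-r_t(\bu_t)\big)
\le1+V_1+O(\varepsilon T)+\sum_{t\le\sigma}X_t.
\end{equation}

\medskip\noindent
\emph{Step 2: moments of one summand.}
Since $\eta\hat f_t=O(1)$, we have $g_t=\hat f_t+O(\eta\hat f_t^2)$ and $|g_t|=O(|\hat f_t|)$. Also, $\mbe_t[r_t(\bu_t)-\theta_th(\bu_t)]=\ip{p_t}{f_t}$. By Lemma \ref{lem:moments},
\begin{align*}
\mbe_tX_t&=\ip{y^*}{r-f_t}+\ip{q_t-p_t}{f_t}+O(\eta E)\\
&=\theta_t\ip{y^*}{h}+\gamma\ip{q_t-\mu}{f_t}+O(\gamma).
\end{align*}
The first term is nonpositive because $y^*$ respects the budget, and the second is $O(\gamma)$ because $f_t=O(1)$. Moreover, $|X_t|=O(1+\ip{q_t+y^*}{|\hat f_t|})$, so $X_t^2=O(1+\ip{q_t+y^*}{\hat f_t^2})$ by Cauchy--Schwarz. Using Lemma \ref{lem:moments} and $\eta=O(1)$, we find a constant $A\ge1$, depending only on $c$, such that
\begin{equation}\label{eq:X}
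\mbe_tX_t\le A\gamma,\qquad |X_t|\le A/\eta,\qquad \mbe_tX_t^2\le A/\eta.
\end{equation}

\medskip\noindent
\emph{Step 3: Markov's inequality.}
Let $\ell=\ln(1/\delta)$. We may assume that $\ell\le\eta T$, since otherwise $R(T)\le T<\sqrt{T\ell/\eta}$ and \eqref{eq:general} holds. Put $\alpha=A^{-1}\sqrt{\eta\ell/T}\le\eta/A$, so that $|\alpha X_t|\le1$. From \eqref{eq:X} and the inequality $\exp(x)\le1+x+x^2$ on $[-1,1]$, we get
\begin{equation*}
\mbe_t\exp(\alpha X_t)\le1+\alpha A\gamma+\alpha^2A/\eta\le\exp(\alpha A\gamma+\ell/T).
\end{equation*}
The same bound holds for $X_t\ind\{t\le\sigma\}$, because the event $\{t\le\sigma\}$ is determined before round $t$ and the right side is at least one. Conditioning successively on the $T$ rounds gives $\mbe\exp(\alpha\sum_{t\le\sigma}X_t)\le\exp(\alpha A\gamma T+\ell)$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation*}
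\sum_{t\le\sigma}X_t\le A\gamma T+\frac{2\ell}{\alpha}=A\gamma T+2A\sqrt{T\ell/\eta}.
\end{equation*}
Insert this into \eqref{eq:path}. With $V_1$ from \eqref{eq:Vbounds}, $1/\eta=(1+c)K/\gamma$, and $1\le\varepsilon T+1/\varepsilon$, we obtain \eqref{eq:general}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}

\noindent
\emph{Regret.}
Since $m=cB/T$, the claim is that $R(T)=O(\Lambda)$, where $\Lambda=T^{2/3}\sqrt{Km\ln(T/\delta)}$. If $n\ge T$, then $K\ge T/6$ by Lemma \ref{lem:graph}, so $R(T)\le T=O(\Lambda)$. Otherwise, $\ln2\le\ln S\le m\ln(n+1)\le m\ln T$.\footnote{This replaces the estimate $\ln S=O(m)$ used in \cite{leon}, which is not uniform in $n$: for $m=1$, we have $S=n+1$.} By Lemma \ref{lem:graph},
\begin{equation*}
\gamma=T^{-1/3}K\sqrt{\frac{\ln S}{K+E}}=\Theta\big(T^{-1/3}\sqrt{K\ln S}\big).
\end{equation*}
The first three terms of \eqref{eq:general} are therefore
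\begin{equation*}
O\big(T^{2/3}\sqrt{K\ln S}\big),\qquad
O\big(T^{1/3}\sqrt{K\ln S}\big),\qquad
O\big(T^{2/3}K^{1/4}\sqrt{\ln(1/\delta)}\big).
\end{equation*}
As $K\ge1/6$ and $m\ge1$, each of them is $O(\Lambda)$, and so is $\varepsilon T+1/\varepsilon$. If the formula gives the inadmissible value $\gamma>1$, then $T<\gamma T=O(\Lambda)$, and the bound holds however the learner plays.

\medskip\noindent
\emph{Running time.}
We show that a round costs $O(E^2)=O(n^2m^4)$. Gaussian elimination in line \ref{line:solve} would only give $O(E^3)$, so we work with matrix-vector products. They are computed by the usual forward and backward recursions \cite{takimoto,eisner}, as follows.

Let $\nu$ be given by edge weights $\omega_e$, and let $\bz\in\mathbb R^E$. For a node $x$, let $F(x)$ be the total weight of the paths from $s$ to $x$, where the weight of a path is the product of its edge weights. Let $\tilde F(x)$ be the same sum with each weight multiplied by the sum of $\bz$ along the path. Then $F(s)=1$, $\tilde F(s)=0$, and
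\begin{equation*}
F(x')=\sum_{e=(x,x')}\omega_eF(x),\qquad
\tilde F(x')=\sum_{e=(x,x')}\omega_e\big(\tilde F(x)+z_eF(x)\big).
\end{equation*}
Define $G(x)$ and $\tilde G(x)$ in the same way for the paths from $x$ to $d$. All four tables take $O(E)$ operations. We sample from $\nu$ by starting at $s$ and leaving each node $x$ along $e=(x,x')$ with probability $\omega_eG(x')/G(x)$. Splitting a path at the edge $e=(x,x')$ gives
\begin{equation*}
(M(\nu)\bz)_e=\sum_{\bu\ni e}\nu(\bu)\,\bu^\tp\bz
=\frac{\omega_e}{F(d)}\Big(\tilde F(x)G(x')+z_eF(x)G(x')+F(x)\tilde G(x')\Big).
\end{equation*}
Thus, drawing $\bu_t$ costs $O(E)$, and so does multiplying a vector by $C_t=(1-\gamma)M(q_t)+\gamma M(\mu)$.

The conjugate gradient method solves a symmetric positive definite system on a $k$-dimensional space exactly in at most $k$ iterations. Each iteration uses one matrix-vector product and a constant number of inner products and vector updates \cite{cg}. Applied on $W$ and started at zero, it finds $C_t^{-1}\bu_t$ in $O(E^2)$ operations. Clearing the auxiliary entries and performing the remaining updates cost $O(E)$. \qed

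\end{appendices}
\end{document}
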